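# A Short Proof of the Lehrer–Monderer Theorem on Low Discounting in Dynamic Programming

Claude

*Autonomous unpublished manuscript*

Take a stochastic dynamic programming problem with measurable transitions and bounded measurable payoffs, in which every discounted problem has, for each $\varepsilon>0$, a strategy that is $\varepsilon$-optimal at all states. Lehrer and Monderer proved that a weak limit of the discounted value functions, along discount factors tending to 1, equals the Markov upper long-run average value function. A short proof is given under the same assumptions. Both inequalities follow from a single bound on sums of expected payoffs. The proof also shows that the limit is the upper long-run average value over all strategies. *Journal of Economic Literature* Classification Numbers: C61, C73.

## 1. INTRODUCTION

Several authors have compared patient discounting with averaging on an arbitrary set of states. Lehrer and Sorin (1992) showed that, in a deterministic *dynamic programming* (DP) problem, the discounted values converge uniformly exactly when the finite-horizon values do. Lehrer and Monderer (1994a) identified such a uniform limit as the upper long-run average value. They, and Monderer and Sorin (1993), showed that it can exceed the lower one. Renault (2011, 2014) gave other formulas for uniform limits, and precompactness criteria for their existence.

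Lehrer and Monderer (1994b) treated stochastic problems and weak convergence along a sequence of discount factors. Their Theorem A says that the limit is the Markov upper long-run average value function. Theirs is the only proof we know in that generality. It reduces the stochastic problem to a deterministic one, and that to a problem whose payoff depends on the state alone. It then uses five lemmas on discounted and arithmetic means of sequences to find a date that suits finitely many discount factors at once. One of these lemmas is taken from Lehrer and Sorin (1992), and the proof of another is omitted.

Here we prove the theorem under its original assumptions (Properties 3.1–3.3 below), without either reduction and without the five lemmas. The Bellman inequality can be written in a linear form in which the discount factor does not appear. This form survives convex combinations, so it holds up to $\varepsilon$ for the weak limit $V$. Summing it bounds the payoffs over any stretch of periods in terms of $V$.

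The bound is used twice. It shows at once that no strategy averages more than $V$ in the long run. For the converse, we follow a nearly optimal discounted strategy until the running average of its expected payoffs *first* passes a target below $V$. A large surplus is then still to come, which the bound allows only if the expected value of $V$ is still high. The step can therefore be repeated forever, with no accumulation of errors.

Several ingredients are borrowed. From Lehrer and Monderer (1994b) we keep the use of Mazur's theorem, the monotonicity of $V$, and the plan of joining blocks that have a good average and end at a good distribution of states (their Lemma 6.8). Cutting a payoff stream at a level crossing appears in Lehrer and Sorin (1992). Inequalities (5.1) and (5.2) are a variant of the linear programming constraints of Denardo and Fox (1968) and Hordijk and Kallenberg (1979). Avrachenkov, Gaitsgory, and Gamertsfelder (2022) relate such constraints to continuous limits of discounted values in compact models. Summing them over a stretch of periods is standard in finite problems; see, e.g., Neyman (2026, Lemma 4). The passage from a weak limit to a norm approximation with a telescoping term follows the pattern of the mean ergodic theorem (Yosida, 1938). Our contribution is to obtain the bound directly from weak convergence and to show that it yields both halves of the theorem.

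Section 2 fixes notation and quotes the one fact of functional analysis that we need. Section 3 presents the model, Theorem A, and its corollaries. Section 4 states the bound, Lemma A1, and derives Theorem A from it. Section 5 proves the bound.

## 2. PRELIMINARIES

For a measurable space $(S,C)$, write $\Delta(S)$ for its probability measures and $B(S,C)$ for its bounded measurable real functions, with the supremum norm. Products carry the product $\sigma$-field. *Weak convergence* in $B(S,C)$ means convergence under every bounded linear functional. In particular, it implies convergence of the integrals against each $P\in\Delta(S)$, and hence convergence at each point.

We use the following form of the Hahn–Banach separation theorem (Rudin, 1991, Theorem 3.12).

**THEOREM 2.1** (Mazur). *The weak closure and the norm closure of a convex subset of a normed space coincide.*

## 3. THE MODEL AND STATEMENT OF RESULTS

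The model is that of Lehrer and Monderer (1994b). Its data are

- a measurable space $(S,C)$ of states;
- a measurable space $(A,F)$ of actions;
- a transition function $q:S\times A\to\Delta(S)$; and
- a payoff function $f:S\times A\to\mathbb R$.

Three properties are assumed throughout. The first two concern the data.

*Property 3.1.* The probability $q(s,a)(Y)$ is measurable in $(s,a)$ for each $Y\in C$.

*Property 3.2.* The payoff function is bounded and measurable.

A *strategy* is a sequence $\sigma=(\sigma_1,\sigma_2,\dots)$, where $\sigma_n$ is a measurable probability kernel from $(S\times A)^{n-1}\times S$ to $A$. It is *Markov* if each $\sigma_n$ depends only on the current state, and *stationary* if, in addition, it does not depend on $n$. Let $\Sigma$ be the set of strategies and $\Sigma_M$ the set of Markov strategies.

A strategy $\sigma$ and an initial distribution $P\in\Delta(S)$ determine the law of the states and actions $Z_0,A_0,Z_1,A_1,\dots$. Write $E_{\sigma,P}$ for the expectation, and $E_{\sigma,s}$ when $P$ is the point mass $\delta_s$. By the construction of this law, the $E_{\sigma,s}$-expectation of a bounded random variable is measurable in $s$, and its $P$-integral is the $E_{\sigma,P}$-expectation.

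Put $X_t=f(Z_t,A_t)$. For $g\in B(S,C)$ put $qg(s,a)=\int_S g\,dq(s,a)$, so that
$$E_{\sigma,P}\,qg(Z_t,A_t)=E_{\sigma,P}\,g(Z_{t+1}). \tag{3.1}$$

For $0\le\lambda<1$, the discounted payoff and the *discounted value function* are
$$\gamma_\lambda(\sigma,s)=(1-\lambda)\sum_{t=0}^\infty\lambda^tE_{\sigma,s}X_t,\qquad V_\lambda(s)=\sup_{\sigma\in\Sigma}\gamma_\lambda(\sigma,s).$$
Call $\sigma$ *$\varepsilon$-optimal for $\lambda$* if $\gamma_\lambda(\sigma,s)\ge V_\lambda(s)-\varepsilon$ at every $s$.

*Property 3.3.* Such a strategy exists whenever $0\le\lambda<1$ and $\varepsilon>0$.

The next lemma lists standard facts about a fixed discount factor (Blackwell, 1965). We include the proof because our spaces need not be Borel.

**LEMMA 3.1.** *Let $0\le\lambda<1$. Then $V_\lambda\in B(S,C)$, and*
$$(1-\lambda)f(s,a)+\lambda\,qV_\lambda(s,a)\le V_\lambda(s)\quad\text{for all }(s,a). \tag{3.2}$$
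*Moreover, for each $\varepsilon>0$ some stationary strategy is $\varepsilon$-optimal for $\lambda$.*

*Proof.* Let $\sigma$ be $\eta$-optimal for $\lambda$, and set $u=\gamma_\lambda(\sigma,\cdot)$. Then $u\in B(S,C)$ and $V_\lambda-\eta\le u\le V_\lambda$. Playing $a$ at $s$ and then starting $\sigma$ yields $(1-\lambda)f(s,a)+\lambda\,qu(s,a)$, which is at most $V_\lambda(s)$. Letting $\eta\to0$ proves the first two assertions.

After any first state and action, the remainder of $\sigma$ is a strategy, so it yields at most $V_\lambda$ at the next state. Hence, for all $s$,
$$V_\lambda(s)-\eta\le u(s)\le\int_A\bigl[(1-\lambda)f(s,a)+\lambda\,qV_\lambda(s,a)\bigr]\,\sigma_1(s)(da).$$
Let $\tau$ use $\sigma_1$ in every period, and write $E=E_{\tau,s}$. By (3.1),
$$EV_\lambda(Z_t)-\eta\le(1-\lambda)EX_t+\lambda\,EV_\lambda(Z_{t+1}).$$
Multiplying by $\lambda^t$ and summing gives $V_\lambda(s)-\eta/(1-\lambda)\le\gamma_\lambda(\tau,s)$. Take $\eta=(1-\lambda)\varepsilon$. ■

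The *upper long-run average value* of $P\in\Delta(S)$ is
$$\bar U(P)=\sup_{\sigma\in\Sigma}\ \limsup_{T\to\infty}\frac1{T+1}\sum_{t=0}^TE_{\sigma,P}X_t .$$
Restricting the supremum to $\Sigma_M$ defines the *Markov upper long-run average value* $\bar U_M(P)\le\bar U(P)$. Put $\bar V(s)=\bar U(\delta_s)$ and $\bar V_M(s)=\bar U_M(\delta_s)$.

**THEOREM A.** *Assume Properties 3.1–3.3. Let $(\lambda_n)$ be a sequence, or more generally a net, in $[0,1)$ such that $\lambda_n\to1$ and $V_{\lambda_n}\to V$ weakly in $B(S,C)$. Then*
$$\bar U_M(P)=\bar U(P)=\int_SV\,dP\quad\text{for all }P\in\Delta(S).$$
*In particular, $V=\bar V_M=\bar V$.*

The equality $V=\bar V_M$ for sequences is Theorem A of Lehrer and Monderer (1994b). The next two statements, also under Properties 3.1–3.3, contain their Corollaries B–F.

**COROLLARY B.** *If $V_\lambda$ converges weakly or in norm, as $\lambda\to1$ or along a sequence $\lambda_n\to1$, then its limit is $\bar V_M$.*

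**COROLLARY C.** *In either the weak or the norm topology, $\lim_{\lambda\to1}V_\lambda$ exists if and only if $\{V_\lambda:0\le\lambda<1\}$ has compact closure.*

Corollary B is immediate. For Corollary C, Theorem A shows that $V_\lambda$ has at most one cluster point as $\lambda\to1$, so compactness forces convergence. Conversely, $\lambda\mapsto V_\lambda$ is norm continuous on $[0,1)$, because
$$\|V_\lambda-V_\mu\|\le\sup|f|\,\sum_{t=0}^\infty\bigl|(1-\lambda)\lambda^t-(1-\mu)\mu^t\bigr|.$$
If the limit exists, this map extends continuously to $[0,1]$ in the topology concerned, and the extension has compact range.

## 4. A BOUND ON SUMS OF PAYOFFS

From now on the hypotheses of Theorem A are in force. Given a strategy and an initial distribution, with expectation $E$, write
$$x_t=EX_t,\qquad v_t=EV(Z_t).$$

**LEMMA A1.** *The sequence $(v_t)$ is always nonincreasing. For each $\varepsilon>0$ there is $K\ge0$ such that, for all strategies and initial distributions,*
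$$\sum_{t=L}^T(x_t-v_{L+1}-\varepsilon)\le K\quad\text{whenever }0\le L\le T. \tag{4.1}$$

**PROPOSITION 4.1.** *Theorem A follows from Lemma A1.*

*Proof of Proposition 4.1.* Fix $P\in\Delta(S)$. As $\bar U_M\le\bar U$, two inequalities suffice.

*Proof of $\bar U(P)\le\int V\,dP$.* Take $L=0$ in (4.1). Since $v_1\le v_0=\int V\,dP$, every strategy satisfies
$$\frac1{T+1}\sum_{t=0}^Tx_t\le\int V\,dP+\varepsilon+\frac K{T+1}.$$
Let $T\to\infty$ and then $\varepsilon\to0$.

The other inequality comes from repeating the following step.

**LEMMA 4.1.** *Let $Q\in\Delta(S)$ and $c<\int V\,dQ$. There are a stationary strategy $\tau$ and an integer $L\ge0$ such that, under $\tau$ and $Q$,*
$$\frac1{L+1}\sum_{t=0}^Lx_t>c\qquad\text{and}\qquad v_{L+1}>c.$$

*Proof of Lemma 4.1.* Choose $\varepsilon>0$ with $\int V\,dQ>c+3\varepsilon$, and take $K$ from Lemma A1. Choose $\lambda=\lambda_n$ with $\int V_\lambda\,dQ>c+3\varepsilon$ and $(1-\lambda)K<\varepsilon$. Let $\tau$ be stationary and $\varepsilon$-optimal for $\lambda$, and set
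$$D_T=\sum_{t=0}^T(x_t-c-\varepsilon),\qquad D_{-1}=0.$$
Changing the order of summation gives
$$(1-\lambda)\sum_{T=0}^\infty\lambda^TD_T=\sum_{t=0}^\infty\lambda^t(x_t-c-\varepsilon)\ge\frac{\int V_\lambda\,dQ-c-2\varepsilon}{1-\lambda}>K.$$
The left side is a weighted average of the $D_T$, so $D_T>K$ for some $T$.

Let $L$ be the first index with $D_L>0$. This gives the first assertion. Also $L\le T$ and $D_{L-1}\le0$, so by (4.1),
$$\sum_{t=L}^T(x_t-c-\varepsilon)=D_T-D_{L-1}>K\ge\sum_{t=L}^T(x_t-v_{L+1}-\varepsilon).$$
Comparing the two sums gives $v_{L+1}>c$. ■

*Proof of $\bar U_M(P)\ge\int V\,dP$.* Fix $c<\int V\,dP$ and put $P_0=P$. Given $P_k$ with $\int V\,dP_k>c$, let Lemma 4.1 supply $\tau_k$ and $L_k$, and let $P_{k+1}$ be the law of $Z_{L_k+1}$ under $\tau_k$ and $P_k$. Then $\int V\,dP_{k+1}>c$, so the construction continues with the same $c$.

Let $\sigma$ follow $\tau_0$ for $L_0+1$ periods, then $\tau_1$ for $L_1+1$ periods, and so on. The switching dates are fixed numbers that do not depend on the realized play, so $\sigma$ is Markov. By induction, under $\sigma$ and $P$ the state at the start of block $k$ has law $P_k$. Thus the expected payoffs in each block average more than $c$, and so does the whole stream up to the end of each block. Hence $\bar U_M(P)\ge c$. Let $c$ increase to $\int V\,dP$. ■

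## 5. THE PROOF OF LEMMA A1

Put $\lambda=\lambda_n$ in (3.2) and pass to the limit. Evaluation at $s$ and integration against $q(s,a)$ are bounded linear functionals, so
$$qV(s,a)\le V(s)\quad\text{for all }(s,a). \tag{5.1}$$
By (3.1), $v_{t+1}\le v_t$.

Let $G$ be the set of $g\in B(S,C)$ for which some $h\in B(S,C)$ satisfies
$$f(s,a)\le qg(s,a)+h(s)-qh(s,a)\quad\text{for all }(s,a). \tag{5.2}$$
The right side is linear in $(g,h)$, so $G$ is convex. It contains every $V_\lambda$, because for $g=V_\lambda$ and $h=V_\lambda/(1-\lambda)$, inequality (5.2) is (3.2) divided by $1-\lambda$. Thus $V$ lies in the weak closure of $G$. By Theorem 2.1, some $g\in G$ has $\|g-V\|\le\varepsilon$. Fix a corresponding $h$.

For any strategy and initial distribution, evaluate (5.2) at $(Z_t,A_t)$ and take expectations. By (3.1),
$$x_t\le v_{t+1}+\varepsilon+Eh(Z_t)-Eh(Z_{t+1}).$$
Sum over $L\le t\le T$, using $v_{t+1}\le v_{L+1}$. The terms in $h$ telescope, and (4.1) follows with $K=2\|h\|$. ■
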